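# A Short Proof of the Elimination of Exchanges in a Trilevel Demand-Side Management Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the trilevel pricing model of Aussel, Brotcorne, Lepaul and von Niederhäusern, a supplier sells electricity to intermediaries who may resell it to one another. Their main theorem states that an optimal optimistic solution can be replaced by one without resale. We give a short proof in which the new equilibrium is written down explicitly and profits are compared through a weighted sum of the energy balances. We keep the original hypothesis that the supplier's profit is monotone in each quantity sold, and we drop the two alternative hypotheses on the competitor's prices. Demands are assumed nonnegative. The original proof uses this tacitly, and an example shows that the statement is false without it.

*Keywords:* Demand-side management, Trilevel programming, Generalized Nash equilibrium, Equilibrium selection

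## 1. Introduction

Time-dependent prices allow an electricity supplier to move consumption toward the hours when production is cheap. If its clients can also trade with one another, the supplier has to anticipate the outcome of a game whose number of variables is quadratic in the number of clients. It is therefore useful to know when these trades can be ignored.

In Gkatzikis et al. (2013), an operator, aggregators and end users form a three-level hierarchy. Aussel et al. (2020) consider a related model with a competing supplier and with exchanges at the intermediate level. The structure of equilibrium trades in a peer-to-peer market is analyzed in Le Cadre et al. (2018), whereas Aussel et al. (2026) study reformulations of general single-leader-multi-follower problems.

This note concerns the main theorem of Aussel et al. (2020), their Proposition 3, which justifies their *revisited optimistic* approach. Under hypotheses recalled in Section 3, it removes the exchanges from an optimal solution. Its proof relies on a min–max lemma, a formula for the resale prices, three claims and a normalization of unused prices. It runs two iterative procedures, one to cancel trading cycles and one to reroute the remaining trades. This is the only proof known to us, although we have not been able to consult the multi-leader sequel, Aussel et al. (2023).

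Two ideas of that proof are retained and proved again here. Resold energy moves toward the actors who face higher prices (their Claim 1), and equilibrium demands stay optimal when only the source of the energy changes (their Claim 2). The simplification comes from two changes.

- Testing two feasible prices for the seller replaces the min–max computation.
- An explicit rule replaces both procedures: the leader serves exactly those clients whose best offer is at least the leader's own lowest price.

The rule is checked by summing the balance equations against node potentials, a standard device in network flows, see e.g. Ahuja et al. (1993). No outside result is used.

Section 2 describes the model and Section 3 contains the proof. Section 4 shows by examples that negative demands must be excluded and that the leader may have to change its prices.

## 2. Problem formulation

The model is that of Aussel et al. (2020), with the following notation.

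- $H$ is the finite set of time slots.
- $\mathcal S=\{\hat s,\bar s\}$ consists of the leader $\hat s$ and a competitor $\bar s$ whose prices are fixed.
- $\mathcal N=\mathcal L\cup\mathcal A$ is the finite set of intermediate level actors (ILAs), that is, local agents and aggregators.
- For $x\in\mathcal N$ and $y\in\mathcal S\cup\mathcal N$, the quantity that $x$ buys from $y$ in slot $h$ is $e^h_{xy}\ge0$, and its unit price is $p^h_{yx}$. The buyer chooses the quantity and the seller chooses the price. We set $e^h_{xx}=0$.

### 2.1. Local agents, aggregators and end users

Besides trading, an ILA $x$ chooses a *plan* $u_x\in U_x$, which determines its demands $d^h_x(u_x)$ and an internal cost $g_x(u_x)$.

For a local agent $\ell$, a plan is a demand vector with $\sum_h d^h_\ell=W_\ell$, and the cost is the inconvenience $\sum_h v^h_\ell(d^h_\ell-d^{h,0}_\ell)^2$.

For an aggregator $a$, a plan consists of rewards $r^h_{ai}\ge0$ and of optimal responses of its end users $i\in\mathcal I_a$. End user $i$ maximizes $\sum_h\big(r^h_{ai}d^h_i-v^h_i(d^h_i-d^{h,0}_i)^2\big)$ subject to $d^h_i\ge0$ and $\sum_hd^h_i=W_i$. The aggregator's demand is $d^h_a=\sum_i d^h_i$ and its cost is $\sum_{h,i}r^h_{ai}d^h_i$. In the bilevel version of the model, the end users' constraints are kept and their optimality is replaced by the equations $r^h_{ai}=2v^h_i(d^h_i-d^{h,0}_i)+\hat\lambda_i$, with $\hat\lambda_i$ included in the plan.

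The proof works for arbitrary $U_x$, $d_x$ and $g_x$, so it covers both the trilevel and the bilevel version. In each case, $x$ solves

$$
(P_x)\qquad \min_{u_x\in U_x,\ \mathbf e_{x\cdot}\ge0,\ \mathbf p_{x\cdot},\ \boldsymbol\alpha_{x\cdot}}\quad g_x(u_x)+\sum_{h\in H}\Big(\sum_{y\in\mathcal S\cup\mathcal N}p^h_{yx}e^h_{xy}-\sum_{y\in\mathcal N}p^h_{xy}e^h_{yx}\Big)
$$

subject to the energy balance

$$
d^h_x(u_x)=e^h_{x\hat s}+e^h_{x\bar s}+\sum_{y\in\mathcal N}\big(e^h_{xy}-e^h_{yx}\big)\qquad\forall h\in H \tag{1}
$$

and the bounds on its resale prices

$$
p^h_{xy}\le\alpha^h_{xys}\,p^h_{sy}+(1-\alpha^h_{xys})\,p^h_{sx},\quad \alpha^h_{xys}\in[0,1]\qquad\forall h\in H,\ y\in\mathcal N\setminus\{x\},\ s\in\mathcal S. \tag{2}
$$

A *generalized Nash equilibrium* (GNE) is a family $S$ of decisions in which every $x$ solves $(P_x)$, the other actors' decisions being fixed. It is *exchangeless* if $e^h_{xy}=0$ for all $h\in H$ and $x,y\in\mathcal N$.

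**Sign of the demands.** The inequality $d^h_\ell\ge0$ is not printed in the local agent's problem of Aussel et al. (2020). However, their model is meant to have no storage, and their proof uses the inequality when it selects a reseller whose sales are covered by its purchases from the suppliers. We state this requirement explicitly. It is automatic if the inequality is included in $U_\ell$. Otherwise we need it only at the given equilibrium.

### 2.2. Electricity supplier

The leader chooses a price profile $\mathbf p=(p^h_{\hat sx})\ge0$ and earns

$$
z(\mathbf p,S)=\sum_{h\in H}z^h,\qquad z^h=\sum_{x\in\mathcal N}p^h_{\hat sx}e^h_{x\hat s}-c^h_{\hat s}\Big(\sum_{x\in\mathcal N}e^h_{x\hat s}\Big),
$$

where $c^h_{\hat s}$ is its production cost. The optimistic problem $(P_{\hat s})$ is to maximize $z$ over the pairs $(\mathbf p,S)$ in which $S$ is a GNE for $\mathbf p$. The monotonicity hypothesis of the original theorem is the following condition on $\mathbf p$.

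**(M)** For every $h\in H$, the profit $z^h$ is a nondecreasing function of each of the quantities $e^h_{x\hat s}\ge0$.

## 3. From the trading game to an exchangeless model

### 3.1. Elimination of the exchanges

**Proposition 1.** *Let $\mathbf p$ be a leader price profile satisfying (M), and let $S$ be a GNE for $\mathbf p$ with nonnegative demands. Then there are a leader price profile $\mathbf p^*$ and an exchangeless GNE $S^*$ for $\mathbf p^*$, with the same plans as $S$, such that*

$$z(\mathbf p^*,S^*)\ge z(\mathbf p,S).$$

*In particular, if $(\mathbf p,S)$ is optimal for $(P_{\hat s})$, then equality holds and $(\mathbf p^*,S^*)$ is optimal too.*

The last sentence is Proposition 3 of Aussel et al. (2020). That proposition also assumes that every slot satisfies (H1), $p^h_{\hat sx}\le p^h_{\bar sx}$ for all $x$, or (H2), $p^h_{\bar sx}$ is independent of $x$. Neither is needed here.

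We begin with a lemma on the followers' game. Denote the best offer that $x$ receives from a supplier, and the cost of a plan at these prices, by

$$
m^h_x=\min\{p^h_{\hat sx},p^h_{\bar sx}\},\qquad F_x(u)=g_x(u)+\sum_{h\in H}m^h_x\,d^h_x(u).
$$

Let $U_x^+$ be the set of plans of $x$ whose demands are all nonnegative.

**Lemma 1.** *For any prices of the suppliers, the following hold.*

1. *In a GNE, $e^h_{xy}>0$ implies $p^h_{yx}=m^h_x$. If $y$ is an ILA, it also implies $m^h_y\le m^h_x$.*
2. *In a GNE, $F_x(u_x)\le F_x(u)$ for every $x\in\mathcal N$ and $u\in U^+_x$.*
3. *Suppose that every ILA $x$ uses a plan $u_x$ minimizing $F_x$ over $U_x^+$, buys its demand directly from the suppliers at the prices $m^h_x$, and is offered these same prices by the other ILAs. Then these decisions form a GNE.*

*Proof of Lemma 1.* By (2), an ILA $y$ selling to $x$ may always ask $m^h_x$, by taking $\alpha^h_{yxs}=1$ for both $s$. It may also ask $m^h_y$, by taking $\alpha^h_{yxs}=0$ for both $s$.

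1. The buyer could move this purchase to its cheapest supplier, so $p^h_{yx}\le m^h_x$. If $y$ is a supplier, equality follows from the definition of $m^h_x$. If $y$ is an ILA, it sells a fixed positive quantity and could ask either of the two prices above. Hence $\max\{m^h_x,m^h_y\}\le p^h_{yx}\le m^h_x$.

2. By part 1 and (1), the cost of $x$ is $F_x(u_x)+K$, where $K=\sum_{h}\sum_{y\in\mathcal N}(m^h_x-p^h_{xy})e^h_{yx}$. Keeping its resale prices, $x$ could adopt $u\in U^+_x$ and buy $d^h_x(u)+\sum_{y\in\mathcal N}e^h_{yx}\ge0$ from its cheapest supplier in each slot. This would cost $F_x(u)+K$.

3. The decisions are feasible with all $\alpha$ equal to $1$, and they cost $x$ exactly $F_x(u_x)$. Since nobody buys from $x$, any deviation leaves it with no revenue and with demands equal to its purchases. Its new plan $u$ thus lies in $U_x^+$. Every offer to $x$ in slot $h$ is at least $m^h_x$, so the deviation costs at least $F_x(u)\ge F_x(u_x)$. □

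*Proof of Proposition 1.* Keep the plans of $S$. The prices and purchases are defined slot by slot, so we omit the index $h$ and write $d_x=d^h_x(u_x)$.

**The new equilibrium.** Set

$$
t=\min_{x\in\mathcal N}p_{\hat sx},\qquad B=\{x\in\mathcal N: m_x\ge t\},\qquad p^*_{\hat sx}=\max\{m_x,t\}\ge0 .
$$

Since $m_x\le p^*_{\hat sx}\le p_{\hat sx}$, the best offers $m_x$ and the functions $F_x$ are the same for $\mathbf p^*$ as for $\mathbf p$.

In $S^*$, each $x\in B$ buys $d_x$ from the leader, whose new price is $m_x$. Each $x\notin B$ buys $d_x$ from the competitor, whose price is $m_x$ because $m_x<t\le p_{\hat sx}$. All resale offers to $x$ are set to $m_x$, and nothing is exchanged. The plans lie in $U_x^+$ by assumption, so $S^*$ is a GNE for $\mathbf p^*$ by parts 2 and 3 of Lemma 1.

**The leader's profit.** Let $e$ denote the purchases in $S$, and let $f$ be any nonnegative nondecreasing function. Multiplying (1) by $f(m_x)$ and summing over $x\in\mathcal N$ gives

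$$
\sum_{x}f(m_x)\,(d_x-e_{x\hat s})=\sum_{x}f(m_x)\,e_{x\bar s}+\sum_{x,y\in\mathcal N}\big(f(m_x)-f(m_y)\big)\,e_{xy}\ \ge\ 0,
$$

because $e_{xy}>0$ implies $m_y\le m_x$. Taking for $f$ the indicator function of $[t,\infty)$, and then $f(m)=\max\{m-t,0\}$, we obtain

$$
\sum_{x\in B}d_x\ge\sum_{x\in B}e_{x\hat s},\qquad \sum_{x\in B}(m_x-t)\,d_x\ge\sum_{x\in B}(m_x-t)\,e_{x\hat s}. \tag{3}
$$

The function $\varphi(Q)=tQ-c_{\hat s}(Q)$ is the profit from selling $Q\ge0$ to a single ILA that is charged $t$, so it is nondecreasing by (M). By part 1 of Lemma 1, $e_{x\hat s}>0$ implies $m_x=p_{\hat sx}\ge t$, and in particular $x\in B$. Therefore (3) yields

$$
\begin{aligned}
z^h(\mathbf p,S)&=\sum_{x\in B}(m_x-t)\,e_{x\hat s}+\varphi\Big(\sum_{x\in B}e_{x\hat s}\Big)\\
&\le\sum_{x\in B}(m_x-t)\,d_x+\varphi\Big(\sum_{x\in B}d_x\Big)=z^h(\mathbf p^*,S^*).
\end{aligned}
$$

Summing over $h$ proves the inequality. The last assertion follows because $(\mathbf p^*,S^*)$ is feasible for $(P_{\hat s})$. □

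Part 1 of Lemma 1 also shows that every active exchange between $x$ and $y$ is priced at $\max\{m^h_x,m^h_y\}$. This is Proposition 2 of Aussel et al. (2020), again without (H1) or (H2).

### 3.2. Revisited optimistic approach

Let $(P^{el}_x)$ be the problem $(P_x)$ with all exchanges fixed at zero and the resale prices deleted. In the revisited optimistic problem $(P^o_{\hat s})$, the leader maximizes $z$ subject to every ILA solving $(P^{el}_x)$.

**Corollary 1.** *Assume that $(P_{\hat s})$ has an optimal solution that satisfies (M) and has nonnegative demands. Then $(P^o_{\hat s})$ attains the same optimal value, and each of its optimal solutions extends to an optimal solution of $(P_{\hat s})$.*

*Proof.* Solving $(P^{el}_x)$ means minimizing $F_x$ over $U^+_x$ and buying the resulting demand at the prices $m^h_x$. By part 3 of Lemma 1, every feasible point of $(P^o_{\hat s})$ therefore extends to a feasible pair of $(P_{\hat s})$ with the same profit. The optimal pair $(\mathbf p^*,S^*)$ constructed above is such an extension. □

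## 4. Examples

Both examples have two local agents $x$ and $y$ and no aggregator.

### 4.1. Negative demands must be excluded

Suppose that local agents may have negative demands. Take two slots, inconvenience coefficients equal to $1$, and base demands $(1,0)$ for $x$ and $(0,2)$ for $y$, with $W_x=1$ and $W_y=2$. The competitor charges $(3,7)$ to both agents. The leader's costs are $c^1_{\hat s}(Q)=Q$ and $c^2_{\hat s}(Q)=6Q$.

Let the leader's prices and all resale prices be $(3,7)$. Then (H1) and (H2) hold, and (M) holds strictly. In slot 1, let $x$ buy two units and $y$ one unit from the leader. In slot 2, let $y$ buy one unit from $x$. The demands are $(2,-1)$ and $(1,1)$.

The resale prices are at their upper bounds. At these prices, an agent that shifts $\delta$ units from its base demand toward slot 1 pays a constant plus $2\delta^2-4\delta$. Both agents use the minimizer $\delta=1$, so this is a GNE. The leader earns $6$.

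In any GNE, for any leader prices, the suppliers sell three units in total. By part 1 of Lemma 1, the leader's margin on a unit sold is at most $2$ in slot 1 and at most $1$ in slot 2. A profit of $6$ is thus optimal, and it requires selling all three units in slot 1 at price $3$.

Without exchanges, $y$ would then consume $(2,0)$ at a total cost of $6+8=14$. Buying $(1,1)$ from the competitor would cost it only $10+2=12$. Hence no exchangeless GNE is optimal, and the original statement fails if negative demands are admitted.

### 4.2. The leader may have to change its prices

Take one slot, a demand of one unit for each agent, a competitor's price of $2$ and $c_{\hat s}(Q)=Q$. The leader charges $2$ to $x$ and $3$ to $y$, so (H2) and (M) hold. Both resale prices equal their upper bound $2$. Let $x$ buy two units from the leader, and let $y$ buy one unit from $x$.

Each agent pays the lowest price available to it, so this is a GNE. Its profit of $2$ is optimal, since at most two units can be sold, at a margin of at most $1$.

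In an exchangeless GNE for the same prices, $y$ buys from the competitor and the leader earns at most $1$. The last step of the original proof transfers the purchase of $y$ to the leader without specifying a change of price, and so it needs an adjustment in this case. The construction of Section 3 gives $\mathbf p^*=(2,2)$ and recovers the profit $2$.

## 5. Conclusion

For nonnegative demands and under (M), the exchanges can be removed from any equilibrium in a single step, at no loss to the leader. The leader matches each client's best offer down to its own lowest price and leaves the other clients to the competitor. Since the argument does not depend on the form of the plans or of the internal costs, it also applies under the same assumptions to discrete load schedules and to nonconvex inconvenience costs.
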